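\documentclass[letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The cost of forbidding repetitions in a longest common subsequence of random sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two independent, uniformly random sequences of $n$ symbols over a $k$-ary alphabet. Let $L$ be the length of their Longest Common Subsequence (LCS), and let $R$ be the largest length of a common subsequence that repeats no symbol. Fernandes and Kiwi showed that $L$ and $R$ agree to first order when $\sqrt{k}\ll n\ll k\sqrt{k}$. We determine the behavior of the difference $L-R$ when $k\to\infty$ and $n=o(k\sqrt{k})$. It vanishes with high probability if $n=o(k)$, it is asymptotically Poisson with mean $t^2/2$ if $n/k\to t$, and it is asymptotic to $n^2/(2k^2)$ if $n/k\to\infty$.

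This is one quarter of what the birthday problem suggests. The factor comes from a fact about Ulam's problem that we also prove: asymptotically, half of the entries of a longest increasing subsequence of a uniformly random permutation belong to every longest increasing subsequence.
\end{abstract}

\section{Introduction}

When two genomes contain duplicated genes, Sankoff's exemplar model~\cite{Sankoff} compares them after keeping a single representative of each gene family. Applying this principle to the Longest Common Subsequence (LCS), Adi et al.~\cite{Adi} introduced the \emph{repetition-free} LCS, which is longest among the common subsequences that use each symbol at most once. They showed that it is hard to compute, in contrast with the ordinary LCS.

Let $x$ and $y$ be independent, uniformly random sequences of $n$ symbols from $[k]=\{1,\ldots,k\}$. Denote by $L_n$ the length of their LCS and by $R_n$ the length of their repetition-free LCS. Kiwi, Loebl, and Matou\v{s}ek~\cite{KLM} proved that $L_n$ is asymptotic to $2n/\sqrt{k}$ when $k$ and $n/\sqrt{k}$ tend to infinity. Fernandes and Kiwi~\cite{FK} proved that so is $R_n$, provided that in addition $n=o(k\sqrt{k})$. For $n=\frac12\rho k\sqrt{k}$ they obtained the bound $\liminf \E(R_n)/k\geq 1-e^{-\rho}$.

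For $n=o(k\sqrt{k})$, these results do not distinguish the two similarity measures. It is thus natural to ask: when does forbidding repetitions begin to shorten the LCS, and by how much does it shorten it? To our knowledge, the difference
\[
D_n=L_n-R_n
\]
has not been studied before.

The birthday problem offers a first guess. A list of $2n/\sqrt{k}$ random symbols contains about $2n^2/k^2$ equal pairs, and deleting one symbol from each pair removes all repetitions. However, there are usually many LCSs, and some repetitions can be avoided for free by passing from one to another. Our main result says that, in the limit, only one repetition in four has to be paid for.

\begin{theorem}\label{th:main}
Along any sequence of pairs $(n,k)$ with $k\to\infty$, the following hold:
\begin{itemize}
\item If $n=o(k)$, then $\PP(D_n=0)\to1$.
\item If $n/k\to t\in(0,\infty)$, then $D_n$ converges in distribution to a Poisson variable of mean $t^2/2$. In particular, the probability that some LCS is repetition-free tends to $e^{-t^2/2}$.
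\item If $n/k\to\infty$ and $n=o(k\sqrt{k})$, then $\displaystyle \E\left|\frac{D_n}{n^2/(2k^2)}-1\right|\to0$.
\end{itemize}
\end{theorem}

Since the last regime covers all $n=o(k\sqrt k)$ beyond the linear scale, it also gives information when $n$ is a small multiple of $k\sqrt{k}$. There, \cite{FK,KLM} place $\E(R_n)/k$ asymptotically between $1-e^{-\rho}=\rho-\rho^2/2+O(\rho^3)$ and $\rho$. We obtain the exact second order term.

\begin{corollary}\label{cor:middle}
Let $n=\lfloor\frac12\rho k\sqrt{k}\rfloor$. Both $\liminf_{k}\E(R_n)/k$ and $\limsup_{k}\E(R_n)/k$ are $\rho-\rho^2/8+o(\rho^2)$ as $\rho\to0$.
\end{corollary}

Roughly speaking, a repetition has to be paid for only if neither of its two occurrences can be bypassed. Locally, an LCS over a large alphabet looks like a Longest Increasing Subsequence (LIS) of a random permutation. The factor $1/4$ is the square of the proportion of a LIS that cannot be bypassed. Recall that a LIS of a random permutation of $[m]$ has length asymptotic to $2\sqrt m$.

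\begin{theorem}\label{th:half}
Let $K_m$ be the number of entries that belong to every LIS of a uniformly random permutation of~$[m]$. Then $\E|K_m/\sqrt{m}-1|\to0$ as $m\to\infty$.
\end{theorem}

The constant is easy to guess, because $\E(K_m)/m$ is the increment of the expected length of a LIS from $m-1$ to $m$. The difficulty is concentration. Martin, Sly, and Zhang~\cite[Section~1.4]{MSZ} asked, for last passage percolation with geometric weights, whether the proportion of a geodesic that is shared by all geodesics converges in probability, and to what limit. Theorem~\ref{th:half} answers the analogous question for Ulam's problem.

We borrow several ideas. The comparison of short pieces of random sequences with random permutations is from~\cite{KLM}, and the idea of studying the symbols of a canonical optimal solution is from~\cite{FK}. Basu, Sidoravicius, and Sly~\cite{BSS} used correlation inequalities conditionally on a geodesic. Basu, Hoffman, and Sly~\cite{BHS} used the negative mean of the Tracy--Widom law to rule out long paths in thin tubes. Ganguly and Hammond~\cite{GH} treated slender excursions from a geodesic separately from the others in their study of near-optimal paths.

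\medskip\noindent
\textbf{Organization: }
Section~\ref{sec:background} fixes terminology and states the known results we use. Section~\ref{sec:forced} concerns random points in the plane and proves Theorem~\ref{th:half}. Section~\ref{sec:blocks} transfers the estimates obtained there to random sequences. In Section~\ref{sec:symbols} we show that the symbols along a canonical LCS are nearly uniform. Section~\ref{sec:bounds} bounds $D_n$ from both sides and derives Theorem~\ref{th:main} and Corollary~\ref{cor:middle}.

\section{Background on longest chains and LCSs}\label{sec:background}

A probability is \emph{negligible} if it decays faster than every power of the relevant parameter. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. The notation $\tO(\cdot)$ hides powers of the logarithm of the parameter.

A \emph{chain} is a sequence of points of the plane that increases strictly in both coordinates. Rectangles are axis-parallel, and the rectangle \emph{spanned} by two points of a chain is the set of points strictly between them in both coordinates. The \emph{$H$-blocks} of a chain $p_1,\ldots,p_t$ are the rectangles spanned by $p_1$ and $p_{H+2}$, by $p_{H+2}$ and $p_{2H+3}$, and so on, for as long as these points exist. Each block contains $H$ points of the chain, and at most $t/H+H+1$ points of the chain lie in no block.

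Let $\Pi$ be a Poisson process of intensity one in the plane, and let $Q$ be a rectangle of area $|Q|$. We write $L(Q)$ for the largest size of a chain in $\Pi\cap Q$. A point is \emph{forced} in $Q$ if it belongs to every chain of that size, and $K(Q)$ is the number of forced points. Let $U(Q)$ be the set of $z\in Q$ whose addition to $\Pi$ increases $L(Q)$, and let $A(Q)$ be its area. The joint law of $L(Q)$, $K(Q)$, and $A(Q)$ depends only on $|Q|$.

The \emph{canonical} chain of $Q$ is the longest chain with the least sum of first coordinates. It remains canonical if other points are deleted, and its part between two of its points is the canonical chain of the rectangle they span.

\begin{theorem}[\cite{BDJ,LM,LMR}; see {\cite[Section~1.2]{BSS}}]\label{th:lis}
There are constants $c_0,c,C>0$ such that, if $|Q|=s^2\geq1$, then
\[
\PP\left(|L(Q)-2s|\geq ts^{1/3}\right)\leq Ce^{-ct}\quad\text{for all }t\geq0,
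\]
and $\E(L(Q))=2s-(c_0+o(1))s^{1/3}$ as $s\to\infty$. Moreover, a LIS of a uniformly random permutation of $[m]$ has length $2\sqrt m+O(m^{1/6})$ in probability.
\end{theorem}

By sandwiching rectangles between rectangles of a fine grid, it follows that w.o.p.\ in $r$, all rectangles $Q$ inside a given square of side $r^{O(1)}$ satisfy
\begin{equation}\label{eq:regular}
\left|L(Q)-2\sqrt{|Q|}\right|\leq(1+|Q|)^{1/6}\ln^2r.
\end{equation}

We turn to sequences. Call a pair $(u,v)\in[n]^2$ a \emph{site}, with row $u$ and column $v$. It is an \emph{edge} if $x_u=y_v$, and this common value is its \emph{symbol}. We view the set $G$ of edges both as a bipartite graph and as a set of points. Common subsequences correspond to chains in $G$. For a rectangle $Q$ of sites, $L(Q)$, $K(Q)$, and the set of sites $U(Q)$ are defined as above with $G$ in place of $\Pi$, and we put $A(Q)=|U(Q)|/k$. Throughout,
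\[
\ell=\frac{2n}{\sqrt k}\qquad\text{and}\qquad\lambda=\frac{n^2}{2k^2}=\frac{\ell^2}{8k}.
\]
Unless otherwise stated, statements about sequences assume that
\begin{equation}\label{eq:range}
k\to\infty,\qquad n=\Omega(k),\qquad n=o(k\sqrt k).
\end{equation}
Thus $\ell=\Omega(\sqrt k)$, $\ell=o(k)$, and $\lambda=\Omega(1)$. The tail bounds of~\cite{KLM} for $L_n$ and of~\cite{FK} for $R_n$ give the following.

\begin{theorem}[\cite{FK,KLM}]\label{th:first}
Under~\eqref{eq:range}, for every fixed $\eps>0$, w.o.p.\ $(1-\eps)\ell\leq R_n\leq L_n\leq(1+\eps)\ell$.
\end{theorem}

We also use four standard tools.
\begin{itemize}
\item \textbf{Mecke's formula}~\cite{LP}: for $F\geq0$, the expected sum of $F(\zeta,\Pi\setminus\zeta)$ over the $j$-element subsets $\zeta$ of $\Pi$ is $\frac1{j!}\int\E F(\{z_1,\ldots,z_j\},\Pi)\,dz_1\cdots dz_j$.
\item \textbf{Harris' inequality}~\cite{LP}: an increasing and a decreasing event of $\Pi$ are nonpositively correlated.
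\item \textbf{Reimer's inequality}~\cite{Reimer}: in a finite product space, the probability that given events are certified by pairwise disjoint sets of coordinates is at most the product of their probabilities.
\item \textbf{Talagrand's inequality}~\cite{Talagrand}: if $Q$ is a rectangle of sites and $M$ is a median of $L(Q)$, then $\PP(|L(Q)-M|\geq t)\leq4\exp(-t^2/(8(M+t)))$ for $t>0$.
\end{itemize}

\section{Forced points of longest chains}\label{sec:forced}

In this section we work with $\Pi$. The quantity $K(Q)$ is the rate at which $L(Q)$ drops when points are deleted at random, and $A(Q)$ is the rate at which it grows when points are added. We first compare the two rates in rectangles whose longest chain has no distant competitor. We then show that most blocks of a longest chain are of this kind, and finally we identify the rates.

We begin with a crude bound on $U(Q)$. For $i,j\geq0$, let $W_{ij}$ be the set of $z\in Q$ that are preceded by a chain of $i$ points of $\Pi\cap Q$ and followed by a chain of $j$ such points. We call $W_{ij}$ with $i+j=L(Q)$ the $i$th \emph{slot} of $Q$. The slots contain no point of $\Pi$, and their union is $U(Q)$.

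\begin{lemma}\label{lem:slots}
For all $Q$, $i$, $j$, and $a\geq0$, we have $\PP(W_{ij}\cap\Pi=\emptyset,\ |W_{ij}|\geq a)\leq e^{-a}$.
\end{lemma}
\begin{proof}
The set $W=W_{ij}$ is unchanged when points inside it are deleted or added. Indeed, if $z$ is preceded by a chain of $i$ points, then the first $i$ points of a longest chain preceding $z$ lie outside $W$. If $z$ is preceded by a point added in $W$, then it was already preceded by a chain of $i$ points. The same applies to chains following~$z$.

Hence $\Pi$ has exactly one subset $\zeta$ such that $W(\Pi\setminus\zeta)$ contains $\zeta$ and avoids $\Pi\setminus\zeta$, namely $\Pi\cap W$. Mecke's formula, summed over the size of $\zeta$, gives $\E(\mathbf{1}_{\{W\cap\Pi=\emptyset\}}e^{|W|})=1$. Now apply Markov's inequality.
\end{proof}

Let $\gamma=(p_1,\ldots,p_L)$ be the canonical chain of $Q$, and let $p_0$ and $p_{L+1}$ be the lower left and upper right corners of $Q$. A \emph{detour} consists of indices $a<b$ and a possibly empty chain $\sigma\subseteq\Pi\setminus\gamma$ between $p_a$ and $p_b$. Its \emph{span} is $b-a$ and its \emph{cost} is $b-a-1-|\sigma|\geq0$. Any chain $\gamma'$ of $\Pi\cap Q$ splits, at its common points with $\gamma$, into detours of total cost $L-|\gamma'|$. Given a large integer $r$, put
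\[
d=r^{0.98}\qquad\text{and}\qquad g=r^{0.02}.
\]
A detour is a \emph{rival} if its span is at least $d$ and its cost is at most $g$. We say that $Q$ is \emph{stable} if $L(Q)=r$ and there is no rival.

\begin{lemma}\label{lem:compare}
Fix $0<\eps<1$. Uniformly over rectangles $Q$, the probability that $Q$ is stable and $K(Q)\geq A(Q)+\eps r$ is negligible in $r$.
\end{lemma}
\begin{proof}
Place each point of $\Pi$ in a set $S$ independently with probability $\alpha=r^{-0.99}$. Then $S$ and $\Pi'=\Pi\setminus S$ are independent Poisson processes. We drop $Q$ from the notation and use primes for quantities defined by~$\Pi'$. Call $p_i\in S$ \emph{isolated} if $S$ contains no other $p_j$ with $|i-j|\leq d$.

Condition on a configuration $\Pi$ in the event of the statement. The expected number of nonisolated points of $S\cap\gamma$ is at most $2\alpha^2rd=2$. So, by Chebyshev's and Markov's inequalities, with conditional probability $1-o(1)$ we have $|S\cap\gamma|\leq2\alpha r\leq g$, and $S$ contains at least $\alpha K-\eps\alpha r/4$ isolated forced points. Assume this happens. Every longest chain $\gamma'$ of $\Pi'$ has at least $r-g$ points, so by stability all its detours have span less than $d$. This has two consequences.

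First, every isolated forced point $p_i\in S$ lies in $U'$. The detour of $\gamma'$ that skips $p_i$ has positive cost because $p_i$ is forced, and the other points it skips are in $\Pi'$. Undoing this detour gives a chain in $\Pi'\cup\{p_i\}$ longer than $\gamma'$.

Second, $U'$ is not much larger than $U$. A point $z\in U'$ can be inserted in some detour of some longest chain $\gamma'$ of $\Pi'$. If this detour skips no point of $S$, then its cost is zero by the maximality of $\gamma'$, and so $z\in U$. Otherwise, $z$ lies in a slot of $\Pi'$ whose index is within $d+g$ of the index of a point of $S\cap\gamma$. There are $O(\alpha rd)=O(r^{0.99})$ such slots. By Lemma~\ref{lem:slots}, rescaled to intensity $1-\alpha$, w.o.p.\ every set $W'_{ij}$ with $i,j\leq r$ that avoids $\Pi'$ has area at most $\ln^2r$. In that case $A'\leq A+\eps r/4$.

Since $A+\eps r\leq K\leq r$, the two consequences give
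\[
A'\leq2r\qquad\text{and}\qquad|S\cap U'|\geq\alpha A'+\eps\alpha r/2.
\]
Given $\Pi'$, the variable $|S\cap U'|$ is Poisson with mean $\alpha A'$. So the displayed event has probability $\exp(-\Omega(r^{0.01}))$, and the lemma follows.
\end{proof}

The next lemma shows that unstable blocks are rare along a longest chain.

\begin{lemma}\label{lem:stable}
Let $h=\lfloor\ln r\rfloor$. Uniformly over rectangles $Q$, the following event has probability negligible in $r$: $L(Q)=h(r+1)-1$, and at least $\sqrt h$ of the $h$ $r$-blocks of the chain $p_0,\ldots,p_{L+1}$ are not stable.
\end{lemma}
\begin{proof}
By scaling and Theorem~\ref{th:lis}, we may assume that $Q=(0,s)^2$ with $rh/4\leq s\leq rh$. Call $z_1+z_2$ the \emph{time} and $z_1-z_2$ the \emph{position} of a point $z$. If the corners of a rectangle $P$ differ by $t$ in time and by $\xi$ in position, then
\begin{equation}\label{eq:curv}
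t-\xi^2/t\ \leq\ 2\sqrt{|P|}=\sqrt{t^2-\xi^2}\ \leq\ t-\xi^2/(2t).
\end{equation}
Given a chain $\pi$ in $Q$, join its points and the two corners by segments, and write $\pi(t)$ for the position of this line at time $t\in[0,2s]$.

Suppose that~\eqref{eq:regular} holds and that $\pi\subseteq\Pi$ has at least $L(Q)-g\geq 2s-\tO(r^{1/3})$ points. Cut $\pi$ at times $t<t'$ and bound each of its three parts from above by~\eqref{eq:regular} and~\eqref{eq:curv}. This gives
\begin{equation}\label{eq:holder}
(\pi(t')-\pi(t))^2\leq\tO(r^{1/3})(t'-t),\qquad
\#\{\text{points of $\pi$ with time in }[t,t']\}=t'-t\pm\tO(r^{1/3}).
\end{equation}
In particular,~\eqref{eq:holder} applies to $\gamma$ and to the chain $\pi$ obtained from $\gamma$ by following a rival. Let $w=r^{0.63}$. Call the rival \emph{narrow} if $|\pi(t)-\gamma(t)|\leq w$ for all $t$, and \emph{wide} otherwise.

\smallskip\noindent\emph{Narrow rivals.}
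Let $\theta=r^{0.96}$ and $J=\lfloor r^{0.02}/4\rfloor$. Regard $\gamma$ for the moment as a deterministic chain in $Q$. For $0\leq j\leq 2s/\theta-1$, let $X_j$ be the maximum of $L(P)$ over the rectangles $P$ whose corners have times $j\theta$ and $(j+1)\theta$ and positions within $w$ of $\gamma(j\theta)$ and $\gamma((j+1)\theta)$. The $X_j$ are independent. Let $I_\gamma$ be the increasing event that some $J$ consecutive $X_j$ sum to at least $J\theta-r^{0.335}$.

Let $P_j$ be the rectangle whose corners have times $j\theta-w^{3/2}$ and $(j+1)\theta+w^{3/2}$ and positions $\gamma(j\theta)$ and $\gamma((j+1)\theta)$. Extending a chain counted by $X_j$ to the corners of $P_j$, and using~\eqref{eq:regular} and~\eqref{eq:curv}, we see that w.o.p.
\[
X_j\leq L(P_j)-2w^{3/2}+\tO(\sqrt w).
\]
The area of $P_j$ is at most that of a square of side $\theta/2+w^{3/2}$. Note that $\sqrt w=r^{0.315}$ and $\theta^{1/3}=r^{0.32}$. By Theorem~\ref{th:lis}, the right-hand side is thus stochastically dominated by a variable that has mean $\theta-\Omega(r^{0.32})$ and lies w.o.p.\ within $\tO(r^{0.32})$ of $\theta$. Since $r^{0.335}=o(Jr^{0.32})$, truncation and Hoeffding's inequality show that $\PP(\Pi\in I_\gamma)$ is negligible, uniformly in $\gamma$.

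Now let $\gamma$ be the canonical chain again. By~\eqref{eq:holder}, a rival lasts for time at least $d/2$, so it covers $J$ consecutive intervals $[j\theta,(j+1)\theta]$. It has at least $J\theta-\tO(r^{1/3})$ points in them. So a narrow rival implies $\Pi\setminus\gamma\in I_\gamma$. For a fixed chain $\zeta$, the event that $\zeta$ is canonical in $\Pi\cup\zeta$ is decreasing in $\Pi$. By Mecke's formula and Harris' inequality, integrating over chains $\zeta$ of all sizes,
\[
\PP(\Pi\setminus\gamma\in I_\gamma)=\int\PP(\zeta\text{ is canonical in }\Pi\cup\zeta,\ \Pi\in I_\zeta)\,d\zeta\leq\sup_\zeta\PP(\Pi\in I_\zeta).
\]
Hence, w.o.p.\ there is no narrow rival.

\smallskip\noindent\emph{Wide rivals.}
Let $T=r^{0.92}$. A \emph{step} of a chain is a rectangle spanned by two consecutive points. It is \emph{large} if its area is at least a small constant $\eta$. Put $j=\lceil T/2\rceil$. We claim that w.o.p.\ every chain in $\Pi\cap Q$ with $j$ steps and duration at most $T$ has at least $j/2$ large steps. Indeed, $e^{-a-b}$ integrates to $1$ over $a,b>0$, and to at most $2\sqrt\eta$ over the part where $ab<\eta$. So the expected number of exceptions is at most $s^2e^T2^j(2\sqrt\eta)^{j/2}$, which is negligible if $\eta$ is small enough.

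A \emph{tile} is the set of points with time in $[iT,(i+1)T]$ and position within $w/4$ of $i'w/4$, for some integers $i$ and $i'$. Its area is $Tw/4$. Suppose a block $P$ has a wide rival, with $|\pi(t)-\gamma(t)|>w$. Choose a tile $\Delta$ whose time range contains $t$ and whose central position is within $w/8$ of $\pi(t)$. By~\eqref{eq:holder}, during this time range both $\pi$ and $\gamma$ move by $\tO(r^{1/6}\sqrt T)=o(w)$, so they stay apart. Moreover, $\pi$ has $(1-o(1))T$ points in this time range, and each of its steps lasts for time $\tO(r^{1/3})=o(w)$. Therefore:
\begin{enumerate}
\item[(a)] $\gamma$ avoids $\Delta$, and the time range of $\Delta$ is contained in that of $P$;
\item[(b)] $L(P)=r$, and $P$ contains a chain of at least $r-g$ points with at least $T/4$ large steps inside $\Delta$.
\end{enumerate}
Also $|\pi(t)|=\tO(r^{2/3})$, so $\Delta$ belongs to a deterministic family of $\tO(r^{5/3}/(Tw))$ tiles.

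Fix $q=\lceil\sqrt h\rceil$ tiles. We bound the probability that $L(Q)=h(r+1)-1$ and they satisfy (a) and (b) for $q$ distinct blocks. Condition on $\Pi$ outside these tiles. If $\gamma$ avoids them, it is the canonical chain of the conditioned configuration. So the blocks are determined, and so is the block $P$ assigned to each tile $\Delta$. As $P$ meets none of the other tiles, event (b) depends only on $\Pi\cap\Delta$. These $q$ events are thus conditionally independent.

To bound one of them, throw independent uniform points into $\Delta$ one at a time. After the first moment at which (b) holds, it fails forever as soon as more than $g$ of the large steps in question have been hit, because then $L(P)>r$. Until then, each new point hits a new large step with probability $\Omega(1/w)$. So the expected number of moments at which (b) holds is $O(gw)$. The number of points of $\Pi\cap\Delta$ takes any given value with probability $O(1/\sqrt{Tw})$. Hence (b) has conditional probability $O(g\sqrt{w/T})$.

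A union bound over the choices of $q$ tiles now gives
\[
\left(\tO\left(\frac{r^{5/3}}{Tw}\cdot g\sqrt{\frac wT}\right)\right)^q=\left(\tO(r^{-1/120})\right)^q,
\]
which is negligible because $q\to\infty$.
\end{proof}

We can now establish the estimate on which the rest of the paper depends.

\begin{proposition}\label{prop:rates}
Fix $\eps>0$. If $|Q|=N^2$, then w.o.p.\ in $N$ we have $K(Q)\leq(1+\eps)N$ and $A(Q)\geq(1-\eps)N$.
\end{proposition}
\begin{proof}
Assume $\eps<1$. Let $r=\lfloor N^{0.1}\rfloor$, and let $Q_1,\ldots,Q_b$ be the $r$-blocks of the canonical chain $\gamma$. W.o.p.\ $|L(Q)-2N|\leq\sqrt N$, in which case $br=(2+o(1))N$ and only $o(N)$ points of $\gamma$ lie in no block. Put $K^*=\sum_iK(Q_i)$ and $A^*=\sum_iA(Q_i)$. A point of $Q_i$ that is forced in $Q$ is forced in $Q_i$, and $U(Q_i)\subseteq U(Q)$. Hence
\begin{equation}\label{eq:local}
K(Q)\leq K^*+o(N)\qquad\text{and}\qquad A(Q)\geq A^*.
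\end{equation}

By Mecke's formula, a union bound over the rectangles spanned by two points of $\Pi\cap Q$ costs a factor of at most $N^4$. So the three preceding lemmas apply to all these rectangles at once. Grouping the blocks in runs of $h$, we find that w.o.p.\ all but $o(b)$ blocks are stable, every stable block has $K(Q_i)\leq A(Q_i)+\eps r/4$, and every block has $A(Q_i)\leq(r+1)\ln^2r$. Since always $K(Q_i)\leq r$,
\begin{equation}\label{eq:KA}
K^*\leq A^*+(\eps/2+o(1))N.
\end{equation}

Let $\beta=r^{-2}$. Let $L^+$ be the value of $L(Q)$ after adding an independent Poisson process of intensity $\beta$, and let $L^-$ be its value after deleting each point with probability $\beta$. By Theorem~\ref{th:lis}, the positive part of $L^\pm-2N\sqrt{1\pm\beta}-\sqrt N$ has negligible expectation. Since $\sqrt N=o(\beta N)$, Markov's inequality shows that w.o.p.
\begin{equation}\label{eq:perturb}
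\E(L^\pm\mid\Pi)\leq L(Q)\pm\beta N+o(\beta N).
\end{equation}

We bound the same quantities from below by modifying $\gamma$ in each block. When points are added, block $Q_i$ gains a point with probability at least $1-e^{-\beta A(Q_i)}=(1-o(1))\beta A(Q_i)$. So~\eqref{eq:perturb} gives $A^*\leq(1+o(1))N$.

For deletions, fix for each unforced point of $\gamma$ in $Q_i$ a longest chain of $Q_i$ that avoids it. Say that a point of $\gamma\cap Q_i$ is \emph{lost} if it is deleted, and it is either forced or its fixed chain also suffers a deletion. If some deleted point of $\gamma\cap Q_i$ is not lost, then $L(Q_i)$ does not drop. So $L(Q_i)$ drops by at most the number of lost points, whose mean is at most $\beta K(Q_i)+\beta^2r^2$. Thus $\E(L^-\mid\Pi)\geq L(Q)-\beta K^*-o(\beta N)$, and~\eqref{eq:perturb} gives $K^*\geq(1-o(1))N$.

Inserting these two bounds in~\eqref{eq:KA} yields $K^*\leq(1+\eps/2+o(1))N$ and $A^*\geq(1-\eps/2-o(1))N$. The claim follows from~\eqref{eq:local}.
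\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:half}]
A square $Q$ of area $m$ contains exactly $m$ points with probability $\Omega(m^{-1/2})$, and they then define a uniform permutation. Proposition~\ref{prop:rates} survives conditioning on this event. So w.o.p.\ $K_m\leq(1+\eps)\sqrt m$, and w.o.p.\ $U(Q)$ covers a fraction at least $(1-\eps)/\sqrt m$ of $Q$. An additional uniform point is forced exactly when it falls in $U(Q)$. By symmetry, $\E(K_{m+1})\geq(1-\eps-o(1))\sqrt m$. As $\eps$ is arbitrary and $K_m\leq m$, the positive part of $K_m/\sqrt m-1$ has mean $o(1)$, while $K_m/\sqrt m-1$ has mean at least $-o(1)$. The theorem follows.
\end{proof}

\section{Blocks of common subsequences}\label{sec:blocks}

We return to the graph $G$ of two random sequences. Given $\eps>0$ and an integer $H$, call a rectangle $Q$ of sites \emph{short} if both its sides are at most $H^2\sqrt k$. Call it \emph{good} if it is short, it contains at most $H^5$ edges, their symbols are distinct, and
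\begin{equation}\label{eq:good}
K(Q)\leq(\tfrac12+\eps)L(Q),\qquad A(Q)\geq(\tfrac12-\eps)L(Q).
\end{equation}
The next lemma applies to all chains simultaneously. This will let us use it for chains that are optimal under constraints on their symbols.

\begin{lemma}\label{lem:good}
For every $0<\eps<1/10$ there is an $H$ such that w.o.p.\ every chain in $G$ of size at most $2\ell$ has at most $\eps\ell$ edges outside its good $H$-blocks.
\end{lemma}
\begin{proof}
First consider $\Pi$ in a square of side $3H^2$. For a fixed rectangle $Q$, the probability that $L(Q)\geq H$ and~\eqref{eq:good} fails with $\eps/2$ in place of $\eps$ is negligible in $H$. This follows from Theorem~\ref{th:lis} if $|Q|<(H/4)^2$, and from Theorem~\ref{th:lis} and Proposition~\ref{prop:rates} otherwise. By Mecke's formula we can therefore fix $H\geq5/\eps$ so that, with probability at least $63/64$, the square has at most $H^5$ points and no two of them span such a rectangle.

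Let $\sigma=\lceil H^2\sqrt k\rceil+1$. A \emph{box} is a set of sites $(i\sigma,(i+2)\sigma]\times(j\sigma,(j+2)\sigma]$; we extend $x$ and $y$ beyond length $n$ if necessary. Every short block, with the two edges that span it, lies in a box. Call a box \emph{defective} if two of its edges span a short rectangle $Q$ that has $L(Q)\geq H$ and is not good.

With probability $1-O(k^{-1/2})$, no symbol occurs three times among the $4\sigma$ letters of a box. Its edges then have distinct symbols and form a matching. Their number is asymptotically Poisson with mean $4H^4$, by the method of moments. Given that they form a matching of a given size, that matching is uniform, by symmetry. Thus, representing sites by squares of side $1/\sqrt k$, we can couple the box with $\Pi$ so that with probability $1-o(1)$ its edges correspond one-to-one to the points of $\Pi$ in these squares. The correspondence preserves $L$ and $K$ and changes $A$ by $o(1)$. Hence, for large $k$, a box is defective with probability at most $1/32$.

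Let $s=\lceil n/\sigma\rceil+1$. If a chain has $2s$ short blocks that are not good, then $s$ of them are pairwise nonconsecutive. Together with their spanning edges, these use disjoint rows and columns. They give a sequence of $s$ boxes, weakly increasing in both coordinates, whose defects are certified by disjoint sets of letters. There are at most $16^s$ such sequences. By Reimer's inequality, this happens with probability at most $2^{-s}$, which is negligible.

Finally, $2s=(1+o(1))\ell/H^2$, and a chain has at most $2n/(H^2\sqrt k)=\ell/H^2$ blocks that are not short. Counting also the edges in no block, at most $(4+o(1))\ell/H\leq\eps\ell$ edges lie outside good blocks.
\end{proof}

We also need to know that different blocks rarely share symbols.

\begin{lemma}\label{lem:repeat}
For every fixed $c>0$, w.o.p.\ $G$ has no chain of size at least $c\ell$ in which every symbol that appears does so at least twice.
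\end{lemma}
\begin{proof}
By Theorem~\ref{th:first}, it suffices to consider sizes $t$ with $c\ell\leq t\leq2\ell$. The expected number of chains of size $t$ with at most $t/2$ distinct symbols is at most
\[
\binom nt^2\binom{k}{\lfloor t/2\rfloor}\left(\frac t2\right)^tk^{-2t}\leq\left(\frac{e^2n^2}{t^2k}\sqrt{\frac{et}{2k}}\right)^t.
\]
Here $n^2/(t^2k)\leq1/(4c^2)$ and $t=o(k)$, so the base tends to zero.
\end{proof}

From now on, $\eps$ and $H$ are fixed as in Lemma~\ref{lem:good}, blocks are $H$-blocks, and implicit constants may depend on $\eps$ and $H$.

\section{Distribution of symbols in an LCS}\label{sec:symbols}

We would like the symbols along an LCS to behave like independent uniform symbols. The obstacle is that changing a symbol creates new edges, which may change the LCS. We avoid it by confining the LCS to a region in which each row and each column has $o(k)$ sites. Let $\kappa=\lfloor k^{0.995}\rfloor$.

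\begin{lemma}\label{lem:corridor}
There is a deterministic family of $e^{o(\lambda)}$ sets of sites, called \emph{corridors}, with the following properties. If $n\leq k^{1.01}$, the family has just one member.
\begin{enumerate}
\item W.o.p.\ every longest chain of $G$ lies in some corridor.
\item Let $z\leq z'$ be sites of a corridor $\calC$ that differ by at most $\kappa$ in each coordinate. Then every site of $\calC$ that shares a row or a column with the closed rectangle $[z,z']$ is within distance $O(\kappa)$ of $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
A chain can be completed to a lattice path from $(0,0)$ to $(n,n)$ with horizontal, vertical, and diagonal unit steps, where the edge $(u,v)$ is the diagonal step ending at $(u,v)$. Cutting the path every $\kappa$ steps covers the chain by $O(n/\kappa)$ rectangles $(u_{i-1},u_i]\times(v_{i-1},v_i]$ with sides at most $\kappa$. If $n>k^{1.01}$, we take all such unions as corridors. Both properties are clear, and the number of corridors is $\exp(O((n/\kappa)\ln k))=e^{o(\lambda)}$.

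If $n\leq k^{1.01}$, we take the band $|u-v|\leq\kappa$. Only the first property needs proof. Consider an $a\times b$ rectangle $Q$ with $a,b\leq k^{0.6}$. With probability $1-o(1)$, no symbol occurs three times among its letters, and by Chebyshev's inequality its number of edges is within $k^{0.11}$ of $ab/k$. Given that the edges form a matching of a given size, they define a uniform permutation. So, by Theorem~\ref{th:lis}, every median of $L(Q)$ is $2\sqrt{ab/k}+O(k^{0.055})$. By Talagrand's inequality, w.o.p.\ all such rectangles satisfy
\[
\left|L(Q)-2\sqrt{ab/k}\right|\leq k^{0.06}.
\]
Using squares along the diagonal, we get $L_n\geq\ell-O(\ell k^{-0.04})$. On the other hand, cut a chain through $(u,v)$ at that site and every $\lfloor k^{0.6}\rfloor$ steps. By Cauchy--Schwarz, its size is at most
\[
\frac{2\sqrt{uv}+2\sqrt{(n-u)(n-v)}}{\sqrt k}+O(\ell k^{-0.04})\leq\ell\left(1-\frac{(u-v)^2}{8n^2}+O(k^{-0.04})\right).
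\]
Hence every edge of a longest chain has $|u-v|=O(nk^{-0.02})=o(\kappa)$.
\end{proof}

Fix a total order on the chains of $[n]^2$. For a corridor $\calC$, let $\Gamma$ be the first among the longest chains of $G\cap\calC$. Let $G^*$ consist of $\Gamma$ and all edges of $G$ that lie in short blocks of $\Gamma$. We call the pair $(\Gamma,G^*)$, without its symbols, the \emph{skeleton}. A \emph{component} is a connected component of the bipartite graph $G^*$ that has at least one edge. All edges of a component have the same symbol.

\begin{lemma}\label{lem:uniform}
Fix a corridor. Conditionally on the skeleton and on the symbols of all other components, the symbol of a given component takes any given value with probability at most $p=1/(k-O(\kappa))$. The same holds if $G^*$ is replaced by $\Gamma$ throughout.
\end{lemma}
\begin{proof}
Take a pair $(x,y)$ that satisfies the conditioning and gives the component the symbol $c$. The component is either a single edge of $\Gamma$ or is contained in a short block. By the second property of corridors, only $O(\kappa)$ letters are joined to its letters by sites of $\calC$ or of short blocks. Choose a symbol $c'$ that appears on none of these letters, and write it on all the letters of the component.

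This creates no edge in $\calC$ or in a short block. Each edge it destroys has exactly one endpoint in the component, and so is not in $G^*$. Hence $\Gamma$, $G^*$, and the symbols of the other components are unchanged. There are at least $k-O(\kappa)$ choices for $c'$, and for fixed $c$ the new pair of sequences determines both $c'$ and $(x,y)$. The bound follows, since all pairs are equally likely. The proof with $\Gamma$ in place of $G^*$ is identical.
\end{proof}

\section{Bounds on the cost of forbidding repetitions}\label{sec:bounds}

We first bound the mean of $D_n$ from below, by forbidding the repetition of one symbol at a time. This uses the lower bound on $A(Q)$ in good blocks.

\begin{proposition}\label{prop:lower}
Under~\eqref{eq:range}, $\E(D_n)\geq(1-o(1))\lambda$.
\end{proposition}
\begin{proof}
Let $R^{(j)}$ be the largest size of a chain of $G$ that repeats none of the symbols $1,\ldots,j$. Then
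\[
D_n=\sum_{j=1}^k\left(R^{(j-1)}-R^{(j)}\right),
\]
and all terms are nonnegative. Fix $j$. Generate $(x,y)$ by taking uniform sequences $(x^\circ,y^\circ)$ over $[k]\setminus\{j\}$ and overwriting each letter with $j$, independently with probability $1/k$. Let $M$ be a largest chain of $(x^\circ,y^\circ)$ that repeats none of $1,\ldots,j-1$. Every edge of $(x,y)$ with a symbol other than $j$ is an edge of $(x^\circ,y^\circ)$, so
\begin{equation}\label{eq:plusone}
R^{(j)}\leq|M|+1.
\end{equation}

Condition on $(x^\circ,y^\circ)$, and assume that it satisfies the conclusions of Theorem~\ref{th:first}, Lemma~\ref{lem:good}, and Lemma~\ref{lem:repeat} with $c=\eps/H^{11}$. These hold w.o.p.; using $k-1$ symbols only introduces factors $1+o(1)$, which we absorb below. In particular, $(1-\eps)\ell\leq|M|\leq2\ell$.

Call each good block of $M$, and each edge of $M$ outside the good blocks, a \emph{unit}. A good block is \emph{private} if none of its edges has the same symbol as an edge of another unit. Choose one edge from each unit, uniformly and independently, and keep those whose symbol was chosen at least twice. The result is a chain, and each nonprivate good block contributes to it with probability at least $H^{-10}$. By Lemma~\ref{lem:repeat}, there are at most $\eps\ell/H$ nonprivate good blocks. So at least $(1-3\eps)\ell$ edges of $M$ lie in private blocks.

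Let $\calU$ be the union of the sets $U(Q)$ over the private blocks $Q$. By~\eqref{eq:good}, and because a good block has $O(k)$ sites,
\[
(1-6\eps)k\ell/2\leq|\calU|=O(k\ell)=o(k^2).
\]
Moreover, $(1-o(1))|\calU|^2/2$ unordered pairs $\{z,z'\}\subseteq\calU$ have their two sites in different blocks.

For such a pair, replace the parts of $M$ in these two blocks by longest chains of the blocks into which $z$ and $z'$ can be inserted, and insert them. We obtain a chain of at least $|M|+2$ sites, made of $z$, $z'$, and $O(\ell)$ edges of $(x^\circ,y^\circ)$. By privacy, these edges repeat none of $1,\ldots,j-1$. Let $F_{z,z'}$ be the event that the four letters of $z$ and $z'$ are overwritten, no other letter of this chain is, and no other site of $\calU$ has both its letters overwritten. Since blocks have disjoint rows and columns,
\[
\PP(F_{z,z'})\geq k^{-4}\left(1-O(\ell/k)-|\calU|/k^2-O(\sqrt k/k)\right)=(1-o(1))k^{-4}.
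\]
These events are disjoint, and each implies $R^{(j-1)}\geq|M|+2$. By~\eqref{eq:plusone}, uniformly in $j$,
\[
\E\left(R^{(j-1)}-R^{(j)}\right)\geq(1-o(1))(1-6\eps)^2\frac{\ell^2}{8k^2}.
\]
Sum over $j$ and let $\eps\to0$.
\end{proof}

For the matching upper bound we repair an LCS block by block. This uses the upper bound on $K(Q)$ in good blocks.

\begin{proposition}\label{prop:upper}
Under~\eqref{eq:range}, there are nonnegative random variables $X_\calC,Y_\calC,Z_\calC$, one triple for each corridor, such that w.o.p.
\[
D_n\leq\max_\calC\,(X_\calC+HY_\calC+Z_\calC).
\]
Uniformly in $\calC$, the variable $X_\calC$ is stochastically dominated by a sum of independent Bernoulli variables with parameters $o(1)$ and total mean $\mu=(1+o(1))(1+6\eps)^2\lambda$. Each of $Y_\calC$ and $Z_\calC$ is stochastically dominated by a binomial variable of mean $o(\lambda)$.
\end{proposition}
\begin{proof}
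Fix a corridor $\calC$ and consider its skeleton. The skeleton determines which blocks of $\Gamma$ are good, because the edges of a rectangle have distinct symbols exactly when they form a matching. Call an edge of $\Gamma$ \emph{rigid} if it lies outside the good blocks or is forced in its good block. Call all other edges of good blocks \emph{flexible}, whether or not they belong to $\Gamma$. Each flexible edge is a component by itself. The skeleton is \emph{typical} if $|\Gamma|\leq2\ell$ and there are at most $(\frac12+3\eps)\ell$ rigid edges.

List first the components that contain a rigid edge, and then the flexible edges, block by block. Call a listed component \emph{repeated} if its symbol is that of an earlier one. Define:
\begin{itemize}
\item $X_\calC$, the number of repeated components that contain a rigid edge;
\item $Y_\calC$, the number of good blocks with at least two repeated flexible edges;
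\item $Z_\calC$, the number of edges of $\Gamma$ that share their symbol with one of the $H$ preceding edges of $\Gamma$.
\end{itemize}
Set $X_\calC=Y_\calC=0$ if the skeleton is not typical, and $Z_\calC=0$ if $|\Gamma|>2\ell$.

Given a typical skeleton, reveal the symbols in the order of the list. By Lemma~\ref{lem:uniform}, the $i$th component is repeated with conditional probability at most $(i-1)p$. Summing over $i\leq(\frac12+3\eps)\ell$ gives the claim on $X_\calC$. The list has length $O(\ell)$ and a good block has $O(1)$ edges, so each good block is counted by $Y_\calC$ with conditional probability $O(\ell^2/k^2)$. The total is $O(\ell^3/k^2)=o(\lambda)$. Finally, by the last assertion of Lemma~\ref{lem:uniform}, given $\Gamma$ each of its edges is counted by $Z_\calC$ with conditional probability at most $Hp$. The total is $O(\ell/k)=o(\lambda)$.

W.o.p.\ there is a corridor with $|\Gamma|=L_n$. Each block $Q$ of this $\Gamma$ has $L(Q)=H$. By Theorem~\ref{th:first} and Lemma~\ref{lem:good}, w.o.p.\ it has at most $\eps\ell+(\frac12+\eps)(1+\eps)\ell\leq(\frac12+3\eps)\ell$ rigid edges, and its skeleton is typical. We modify this $\Gamma$ as follows.

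In each good block with exactly one repeated flexible edge, use a longest chain of the block that avoids that edge. Such a chain exists because the edge is not forced, and nothing is lost. In each good block with at least two repeated flexible edges, delete the flexible edges of $\Gamma$. This loses at most $HY_\calC$ edges. Next, keep only one rigid edge in each component that has any. This loses at most $Z_\calC$ edges, since two edges of one component lie in the same block. Finally, delete the remaining rigid edge of each repeated component, losing $X_\calC$ more. The surviving edges lie in distinct listed components, none of them repeated. So they form a repetition-free chain.
\end{proof}

The main results follow by comparing the last two propositions.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose first that $n=o(k)$. The argument of Lemma~\ref{lem:uniform} applies with $\calC=[n]^2$ and $G^*=\Gamma$, if we choose $c'$ among the symbols absent from both sequences. It gives $p=1/(k-2n)$, and so $\PP(D_n>0)\leq p\,\E(L_n^2)$. Since $\PP(L_n\geq j)\leq\binom nj^2k^{-j}\leq(e^2n^2/(kj^2))^j$, we have $\E(L_n^2)=O(1+n^2/k)=o(k)$. This proves the first claim.

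Suppose next that $n/k\to t\in(0,\infty)$. There is a single corridor $\calC$, and $D_n\leq n$. By Proposition~\ref{prop:upper}, $D_n$ is at most $X_\calC$ plus a nonnegative variable of mean $o(1)$. The sum that dominates $X_\calC$ has bounded second moment and converges to a Poisson variable of mean $(1+6\eps)^2t^2/2$. Hence the variables $D_n$ are uniformly integrable. Letting $\eps\to0$, every subsequential limit law of $D_n$ is stochastically dominated by the Poisson law of mean $t^2/2$. By Proposition~\ref{prop:lower}, its mean is at least $t^2/2$. So it equals that Poisson law.

Finally, suppose that $n/k\to\infty$ and $n=o(k\sqrt k)$, so that $\lambda\to\infty$. By Chernoff's bound, the positive parts of $X_\calC-(1+\eps)\mu$, $HY_\calC-\eps\lambda$, and $Z_\calC-\eps\lambda$ all have mean $e^{-\Omega(\lambda)}$. There are only $e^{o(\lambda)}$ corridors, so the positive part of $D_n-(1+\eps)\mu-2\eps\lambda$ has mean $o(1)$. As $\eps$ is arbitrary, $\E((D_n-\lambda)_+)=o(\lambda)$. With Proposition~\ref{prop:lower}, this gives
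\[
\E|D_n-\lambda|=2\,\E((D_n-\lambda)_+)-\E(D_n-\lambda)=o(\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:middle}]
For fixed $\rho$ we have $\lambda/k\to\rho^2/8$, and $\E(L_n)/k\to\rho$ by~\cite{KLM}. So it suffices to show that $\limsup_k|\E(D_n)/\lambda-1|\to0$ as $\rho\to0$. Otherwise there are $\rho_i\to0$ and $k_i$ with $\rho_i\sqrt{k_i}\to\infty$ along which $\E(D_n)/\lambda$ stays away from $1$. This contradicts the third part of Theorem~\ref{th:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adi}
S.~S. Adi, M.~D.~V. Braga, C.~G. Fernandes, C.~E. Ferreira, F.~V. Martinez, M.-F. Sagot, M.~A. Stefanes, C.~Tjandraatmadja, and Y.~Wakabayashi.
Repetition-free longest common subsequence.
\emph{Discrete Appl. Math.}, 158:1315--1324, 2010.

\bibitem{BDJ}
J.~Baik, P.~Deift, and K.~Johansson.
On the distribution of the length of the longest increasing subsequence of random permutations.
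\emph{J. Amer. Math. Soc.}, 12:1119--1178, 1999.

\bibitem{BHS}
R.~Basu, C.~Hoffman, and A.~Sly.
Nonexistence of bigeodesics in planar exponential last passage percolation.
\emph{Comm. Math. Phys.}, 389:1--30, 2022.

\bibitem{BSS}
R.~Basu, V.~Sidoravicius, and A.~Sly.
Last passage percolation with a defect line and the solution of the slow bond problem.
arXiv:1408.3464.

\bibitem{FK}
C.~G. Fernandes and M.~Kiwi.
Repetition-free longest common subsequence of random sequences.
\emph{Discrete Appl. Math.}, 210:75--87, 2016. arXiv:1305.4883.

\bibitem{GH}
S.~Ganguly and A.~Hammond.
The geometry of near ground states in Gaussian polymer models.
\emph{Electron. J. Probab.}, 28, 2023.

\bibitem{KLM}
M.~Kiwi, M.~Loebl, and J.~Matou\v{s}ek.
Expected length of the longest common subsequence for large alphabets.
\emph{Adv. Math.}, 197:480--498, 2005.

\bibitem{LP}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
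Cambridge University Press, 2018.

\bibitem{LM}
M.~L\"owe and F.~Merkl.
Moderate deviations for longest increasing subsequences: the upper tail.
\emph{Comm. Pure Appl. Math.}, 54:1488--1520, 2001.

\bibitem{LMR}
M.~L\"owe, F.~Merkl, and S.~Rolles.
Moderate deviations for longest increasing subsequences: the lower tail.
\emph{J. Theoret. Probab.}, 15:1031--1047, 2002.

\bibitem{MSZ}
J.~B. Martin, A.~Sly, and L.~Zhang.
Convergence of the environment seen from geodesics in exponential last-passage percolation.
arXiv:2106.05242.

\bibitem{Reimer}
D.~Reimer.
Proof of the van den Berg--Kesten conjecture.
\emph{Combin. Probab. Comput.}, 9:27--32, 2000.

\bibitem{Sankoff}
D.~Sankoff.
Genome rearrangement with gene families.
\emph{Bioinformatics}, 15:909--917, 1999.

\bibitem{Talagrand}
M.~Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

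\end{thebibliography}

\end{document}
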